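\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\ver}{\mathit{ver}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\up}[2]{#1\langle #2\rangle}

\begin{document}

\title{Robustly Unique Answer Sets and Verifiable Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally stratified program has one answer set, and it still has one
when another module overrules some of its defaults. In this paper we
study the weakest condition that gives this guarantee. We call a finite
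ground normal program \emph{robust} if it has exactly one answer set
after the addition of any set of facts over the atoms that occur in it
under negation as failure. We first show that splitting of prioritized
programs, which fails in general, is sound when the top part is robust,
carries no priorities, and receives its input through these atoms. Our
main result is that computing the answer set of a program promised to be
robust is equivalent, under polynomial-time many-one reductions, to
Sink-of-Verifiable-Line. The latter problem is hard under cryptographic
assumptions, but it is not NP-hard under promise-respecting reductions
unless $\mathrm{NP}=\mathrm{coNP}$. We obtain the same equivalence for
G\"artner's abstract optimization problems presented by circuits.
\end{abstract}

\section{Introduction}

Priorities are usually added to a logic program in order to single out one
answer set, and splitting is used to compute that answer set in stages.
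Zhang \cite{zhang} studied both topics for prioritized logic programs. He
looked for a condition, weaker than local stratification, under which the
answer set is unique. He also proposed a splitting theorem in which a
bottom program hands a set of literals to a top program. These literals
defeat some rules of the top and trigger others.

The two topics meet in one question. If the top is to preserve uniqueness,
it must have exactly one answer set whichever of its defaults the bottom
overrules. We call such programs \emph{robust}. How hard is it to evaluate
them? There is evidence on both sides. Stratified programs, and more
generally programs with a total well-founded model \cite{vrs}, can be
evaluated in polynomial time. On the other hand, the bare promise that the
answer set is unique leaves the problem NP-hard under randomized
reductions, by the theorem of Valiant and Vazirani \cite{vv}.

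In this paper we answer the question for finite ground normal programs.
First, we show what robustness does for priorities. The splitting theorem
of \cite{zhang} needs an additional hypothesis, because a top can destroy
the answer set preferred by the bottom. Robustness supplies such a
hypothesis when the priorities lie in the bottom and the bottom feeds the
top only through negated atoms.

Second, and this is our main result, we prove that finding the answer set
of a robust program is polynomial-time equivalent to
Sink-of-Verifiable-Line (SVL) \cite{akv,bpr}. In SVL one is given an
exponentially long sequence of strings, a way to compute each string from
the previous one, and a way to recognize the string at any position. The
task is to find the last string. SVL reduces to problems in PPAD and PLS
\cite{bpr,hy}. It is hard if subexponentially secure indistinguishability
obfuscation and injective one-way functions exist \cite{bpr}. Up to
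padding, it is the promise form of a complete problem for the class UEOPL,
which contains sink finding in unique sink orientations and the P-matrix
linear complementarity problem \cite{fgms}. Thus robust uniqueness is much
stronger than bare uniqueness. Yet no polynomial-time refinement of
stratification, splitting or the well-founded semantics evaluates all
robust programs, unless all these problems are tractable.

The difficult direction is hardness. The program must have exactly one
answer set for each of exponentially many sets of facts, and it must reject
every other candidate without knowing the later part of the line. Our
construction also shows that G\"artner's abstract optimization problems
\cite{gaertner}, presented by circuits, are equivalent to SVL. To our
knowledge neither equivalence was known.

The closest work in logic programming concerns existence. Alviano, Faber
and Woltran \cite{afw} study programs that have at least one answer set
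under every set of facts. They show that these programs are hard to
recognize and can encode all the usual reasoning tasks. Recently, Cs\'aji
\cite{csaji} proved that finding a kernel is PPAD-hard in clique-acyclic
orientations of perfect graphs, where existence is also guaranteed.

Section 2 defines robust programs and proves the splitting theorem.
Section 3 reduces their evaluation to SVL, and section 4 gives the converse
reduction. Section 5 discusses what remains open.

\section{Robust Logic Programs}

A \emph{program} $\Pi$ is a finite set of ground rules
\[
p_0\leftarrow p_1,\ldots,p_m,\naf p_{m+1},\ldots,\naf p_n,
\]
where the $p_i$ are atoms. We write $\head(\Pi)$, $\body(\Pi)$,
$\ngt(\Pi)$ and $\lit(\Pi)$ for the sets of atoms occurring in heads, in
bodies, under $\mathit{not}$, and anywhere in $\Pi$. A set of atoms is
identified with the corresponding set of facts. The program $\Pi^S$ is
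obtained by deleting each rule that contains $\naf p$ for some $p\in S$,
and erasing the remaining negative literals. The set $S$ is an \emph{answer
set} of $\Pi$ if it equals the least model $\Cn(\Pi^S)$ \cite{gl}. This can
be tested in polynomial time.

A \emph{prioritized logic program} (PLP) is a triple
$\mathcal P=(\Pi,\mathcal N,<)$, where $\mathcal N$ names the rules and $<$
is a strict partial order on names, smaller names being preferred. A rule
is \emph{defeated} by a program if that program has an answer set, and each
of its answer sets contains an atom negated in the rule. A \emph{reduct} of
$\mathcal P$ is obtained by repeatedly deleting a set of rules that are
less preferred than some remaining rule and are defeated by what remains,
dealing with less preferred rules first \cite[Definition 2]{zhang}. The
answer sets of $\mathcal P$ are those of its reducts. We only need that
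each deletion step depends on nothing but $<$ and the defeat, by
subprograms, of rules related by $<$.

\begin{definition}
A program $\Pi$ is \emph{robust} if $\Pi\cup X$ has exactly one answer set
for every $X\subseteq\ngt(\Pi)$. This answer set is denoted by $M_\Pi(X)$.
\end{definition}

Adding the fact $p$ overrules the default $\naf p$, and it also makes $p$
available to positive bodies. These are the two effects of the $e$-reduct
in \cite{zhang}. Every locally stratified program is robust, since adding
facts preserves local stratification. The converse fails.

\begin{example}
Consider the rules $c\leftarrow\naf p$ and $p\leftarrow c,\naf c$. They are
mutually defeasible in the sense of \cite{zhang}, and the well-founded model
leaves both atoms undefined. Nevertheless the program is robust. Its only
answer set is $\{c\}$, and for nonempty $X\subseteq\{c,p\}$ the only answer
set after adding $X$ is $X$.
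\end{example}

The next example shows that an arbitrary top cannot be split off.

\begin{example}
Let the bottom consist of $N_1:a\leftarrow\naf b$ and
$N_2:b\leftarrow\naf a$, with $N_1<N_2$. Let the top be
$c\leftarrow\naf c,\naf b$. The bottom alone has the answer set $\{a\}$,
which the top cannot extend. In the whole PLP, deleting $N_2$ leaves a
program without answer sets. So $N_2$ is not deleted, and $\{b\}$ is an
answer set. Hence Theorem 5 of \cite{zhang} does not hold as stated.
\end{example}

\begin{theorem}[Splitting over a robust top]\label{split}
Let $\mathcal P=(\Pi_1\cup\Pi_2,\mathcal N,<)$, where $\Pi_1$ and $\Pi_2$
are disjoint, $<$ relates only rules of $\Pi_1$, and
\[
\head(\Pi_2)\cap\body(\Pi_1)=\emptyset,\qquad
\head(\Pi_1)\cap\lit(\Pi_2)\subseteq\ngt(\Pi_2).
\]
If $\Pi_2$ is robust, then $S\mapsto S\cup M_{\Pi_2}(S\cap\ngt(\Pi_2))$ is
a bijection from the answer sets of $(\Pi_1,\mathcal N,<)$ onto those of
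$\mathcal P$. If $\Pi_2$ is not robust, then for some such $\mathcal P$ the
bottom has exactly one answer set and $\mathcal P$ does not.
\end{theorem}

\begin{proof}
Let $\Pi'\subseteq\Pi_1$, let $A$ be a set of atoms, and put
$S=\Cn(\Pi'^A)$. The two displayed conditions give
\[
\Cn((\Pi'\cup\Pi_2)^A)=S\cup\Cn\bigl(\Pi_2^A\cup(S\cap\ngt(\Pi_2))\bigr).
\]
This set agrees with $S$ on $\body(\Pi_1)$, and with the second term of the
union on $\ngt(\Pi_2)$. Hence, as in \cite{lt,zhang}, the answer sets of
$\Pi'\cup\Pi_2$ are the sets $S\cup B$, where $S$ is an answer set of
$\Pi'$ and $B$ is an answer set of $\Pi_2\cup(S\cap\ngt(\Pi_2))$.

If $\Pi_2$ is robust, each $S$ has exactly one such extension. So a rule of
$\Pi_1$ is defeated by $\Pi'\cup\Pi_2$ if and only if it is defeated by
$\Pi'$. The reducts of $\mathcal P$ are therefore the reducts of the bottom
with $\Pi_2$ added, and the map is onto. Every answer set of a reduct of
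the bottom is an answer set of $\Pi_1$ \cite[Corollary 1]{zhang}. Distinct
answer sets of $\Pi_1$ differ on $\body(\Pi_1)$, so the map is injective.

If $X$ violates robustness, take for $\Pi_1$ the facts of $X$ that are not
already in $\Pi_2$, and let $<$ be empty.
\end{proof}

\section{Reducing Robust Programs to a Verifiable Line}

\begin{definition}
An instance of \emph{SVL} consists of integers $k,\ell\ge1$ in unary, a
string $x_0\in\{0,1\}^k$, and Boolean circuits $\nxt$ and $\ver$. Put
$T=2^\ell-1$ and $x_{i+1}=\nxt(i,x_i)$ for $i<T$. It is promised that, for
$0\le i\le T$ and $y\in\{0,1\}^k$, we have $\ver(i,y)=1$ if and only if
$y=x_i$. The task is to find $x_T$.
\end{definition}

This differs from the definition in \cite{bpr} only by padding and by
passing the index to $\nxt$. We write \textsc{Robust} for the task of
finding the answer set of a program promised to be robust. A
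\emph{reduction} maps an instance satisfying the promise to one such
instance of the other problem, and maps its solution back, both in
polynomial time.

The following lemma uses downward self-reducibility. The idea of turning
such a recursion into a line is due to Harsha, Mitropolsky and Rosen
\cite{hmr}.

\begin{lemma}\label{dsr}
Suppose that each instance of a problem determines a set $H$ of $n$
elements and, for each $U\subseteq H$, a string $\sigma(U)$ of a fixed
polynomial length. Suppose that in polynomial time one can
\begin{enumerate}
\item[(a)] decide whether $y=\sigma(U)$, given $U$ and $y$, and
\item[(b)] compute $\sigma(U)$, given $U$ and all $\sigma(U\setminus\{e\})$
with $e\in U$.
\end{enumerate}
Then finding $\sigma(H)$ reduces to SVL.
\end{lemma}

\begin{proof}
Consider the tree whose nodes are the sequences of distinct elements of
$H$. For a node $v$, let $U_v$ consist of the elements not in $v$. Number
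the nodes $1,\ldots,T'$ in post-order, so that $T'\le3\,n!$.

Call a node \emph{pending at time $i$} if its number is at most $i$ and it
has no parent with number at most $i$. There are at most $n^2+1$ pending
nodes. They can be computed from $i$ in polynomial time, because the size
of a subtree depends only on its depth.

Let $x_i$ list the strings $\sigma(U_v)$ of the pending nodes, padded with
zeros. Choose $T=2^\ell-1\ge T'$, and put $x_i=x_{T'}$ for $T'<i\le T$. By
(a), $x_i$ can be recognized. The children of node $i+1$ are pending at
time $i$, so by (b) we can compute $x_{i+1}$ from $i$ and $x_i$. Finally,
$x_T$ lists $\sigma(H)$.
\end{proof}

\begin{theorem}\label{upper}
\textsc{Robust} reduces to SVL.
\end{theorem}

\begin{proof}
Let $H=\ngt(\Pi)$ and $\sigma(U)=M_\Pi(H\setminus U)$. Condition (a) of
Lemma \ref{dsr} is answer set checking. For (b), put $X=H\setminus U$. If
$M_\Pi(X)$ contains some $p\in U$, it is also an answer set of
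$\Pi\cup X\cup\{p\}$, and so it equals $\sigma(U\setminus\{p\})$. Otherwise
$M_\Pi(X)\cap H=X$, and then $M_\Pi(X)=\Cn(\Pi^X\cup X)$. It suffices to
test these $|U|+1$ candidates.
\end{proof}

\section{Reducing a Verifiable Line to a Robust Program}

Fix an instance of SVL that satisfies the promise. We shall define an
ordered set $E$ of defaults and a function $c$ that selects a subset $c(U)$
of each $U\subseteq E$. The program will accept exactly the defaults in
$c(U)$ when those outside $U$ are overruled.

The set $c(U)$ records a position $t$ on the line. For each bit $1$ of $t$
it stores one string of the line, as in the pebbling argument of Bennett
\cite{bennett} that is used in \cite{bpr}. To verify that $c(U)$ is the
right choice, we must show that $U$ cannot record a later position,
although the later strings are unknown. For each bit we use a density
threshold. Below it, we can list all strings that $U$ stores. Above it, $U$
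can store every string at the lower bits, including the known next string
of the line.

\subsection{Storing strings in sets}

Choose the following parameters, all polynomial in $k$ and $\ell$. Let
$\lambda$ be the least power of two with $\lambda\ge\ell+1$, and let $g$ be
the least power of two with $g>\ell k\lambda$. Put $L=2g\lambda^2$, and let
$q$ be the least power of two with $q\ge k^2L^2$. Put
\[
m=q^2,\qquad s=m/\lambda,\qquad d=\ell km,\qquad
r_j=(\ell+2-j)s\quad(1\le j\le\ell+1).
\]
Thus $m\ge r_1>\cdots>r_{\ell+1}=s$, and
\begin{equation}\label{small}
d<g\,r_{\ell+1}.
\end{equation}

Let $G=\mathbb F_2^{\log_2 g}$, and fix a surjective $\mathbb F_2$-linear
map $\pi:\mathbb F_q\to G$. Let $E=\mathbb F_q^2\times G$, so that
$|E|=gm$. Fix linear orders on $E$ and on $G$.

A \emph{word} is a binary string $w=w_1\cdots w_n$ with $1\le n\le k$. Put
$P_w(Z)=\sum_i w_iZ^{i-1}$. The \emph{tracks} of $w$ are the sets
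\[
S_{w,a}=\{(y,z,\pi(yP_w(z))+a): y,z\in\mathbb F_q\},\qquad a\in G.
\]
They have $m$ elements each and partition $E$. We call $a$ the \emph{shift}
of the track.

\begin{definition}
Let $U\subseteq E$ and $1\le j\le\ell$. A word is \emph{$j$-heavy} in $U$
if one of its tracks contains at least $r_j$ elements of $U$. The set $U$
\emph{$j$-stores} $x\in\{0,1\}^k$ if all $k$ nonempty prefixes of $x$ are
$j$-heavy in $U$.
\end{definition}

The tracks come from a concatenated Reed--Solomon code. Part (b) below is a
Johnson-type bound, for sets as in the extractor codes of Ta-Shma and
Zuckerman \cite{tz}.

\begin{lemma}\label{gap}
Let $U\subseteq E$ and $1\le j\le\ell$.
\begin{enumerate}
\item[(a)] If $|U|\ge g\,r_j$, then $U$ $j$-stores every string.
\item[(b)] If $|U|<g\,r_{j+1}$, then fewer than $L$ words of each length are
$j$-heavy in $U$. Moreover, the strings that $U$ $j$-stores can be listed
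in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the $g$ tracks of a word partition $E$.

For (b), let $w\ne w'$ have the same length. Then $P_w-P_{w'}$ has fewer
than $k$ roots. If $z$ is not a root, then $\pi(y(P_w-P_{w'})(z))$ is
uniformly distributed in $G$ as $y$ ranges over $\mathbb F_q$. So a track
of $w$ and a track of $w'$ share at most $m(1/g+k/q)$ elements.

Suppose that $S_1,\ldots,S_L$ are tracks of distinct words of one length,
each containing at least $r_j$ elements of $U$. Define
$f=\sum_i\mathbf 1_{S_i}-L/g$ on $E$. Since $Lk\le q$,
\[
\|f\|^2=\sum_{i,i'}|S_i\cap S_{i'}|-\frac{L^2m}{g}
\le Lm+\frac{L^2mk}{q}\le2Lm .
\]
On the other hand, $\langle f,\mathbf 1_U\rangle\ge L(r_j-|U|/g)>Ls$. The
Cauchy--Schwarz inequality gives $L^2s^2<2Lm\cdot gm$. Hence
$L<2g\lambda^2$, a contradiction.

To list the stored strings, extend prefixes one bit at a time and keep only
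the $j$-heavy ones.
\end{proof}

Listing is not enough for us, because rules without negation compute only
monotone functions. We represent a set $U$ by bits $u_e$ for $e\in E$. A
circuit over AND, OR and NOT gates is \emph{monotone in $U$} if no NOT gate
depends on these bits. We write $\Th_r$ for the function that is true when
at least $r$ of its arguments are true. It has monotone circuits of
polynomial size.

\begin{lemma}\label{decode}
For each $j$ one can construct in polynomial time a circuit $D_j(i,U)$,
monotone in $U$, such that for all $0\le i\le T$:
\begin{enumerate}
\item[(a)] if $U$ $j$-stores $x_i$, then $D_j(i,U)=1$;
\item[(b)] if $|U|<g\,r_{j+1}$ and $D_j(i,U)=1$, then $U$ $j$-stores $x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep the list of prefixes in a hash table, and try every hash function
from a small family.

A \emph{register} of length $n$ has a flag wire and two wires for each of
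$n$ positions, one for each bit value. It \emph{contains} a string $w$ of
length $n$ if the flag and the $n$ wires corresponding to $w$ are on. It
\emph{equals} $w$ if, in addition, all other wires are off. It is
\emph{empty} if all wires are off.

Given a circuit $\varphi(w)$, push its negations to the inputs and read
each literal of $w$ from the corresponding wire of a register. The
resulting circuit $[\varphi]$ is monotone in the wires. Its value is
$\varphi(w)$ if the register equals $w$, and at least $\varphi(w)$ if the
register contains $w$.

Fix $z\in\mathbb F_q$. We build registers $R(n,v)$ of length $n$, for
$0\le n\le k$ and $v\in\mathbb F_q$. The flag of $R(0,0)$ is on, and the
other registers $R(0,v)$ are empty. For $n<k$, $b\in\{0,1\}$ and
$v,v'\in\mathbb F_q$, define the \emph{move}
\[
\mathit{flag}(n,v)\ \wedge\ [P_{wb}(z)=v']\ \wedge\
\bigvee_{a\in G}\Th_{r_j}\bigl(u_e\wedge[e\in S_{wb,a}]:e\in E\bigr),
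\]
where the brackets read $w$ from $R(n,v)$. A true move copies the wires of
$R(n,v)$, followed by the bit $b$, into $R(n+1,v')$. More precisely, the
flag of $R(n+1,v')$ is the disjunction of the moves into it. Each other
wire is the disjunction, over these moves, of the move conjoined with the
value copied. Put
\[
D_{j,z}=\bigvee_{v\in\mathbb F_q}\bigl(\mathit{flag}(k,v)\wedge
[\ver(i,w)]\bigr),\qquad D_j=\bigwedge_{z\in\mathbb F_q}D_{j,z},
\]
where the bracket reads $w$ from $R(k,v)$. This circuit has polynomial size
and is monotone in $U$.

Call a word \emph{live} if all its nonempty prefixes are $j$-heavy in $U$.
By induction on $n$, for every $z$ and every live word $w$ of length $n$,
the register $R(n,P_w(z))$ contains $w$. This proves (a).

Now let $|U|<g\,r_{j+1}$. By Lemma \ref{gap}(b), there are fewer than
$kL^2$ pairs of distinct live words of equal length. The polynomials of
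each pair agree at fewer than $k$ points. Since $q\ge k^2L^2$, some $z$
separates all these pairs. For this $z$, induction on $n\ge1$ shows that
$R(n,v)$ equals the live word $w$ of length $n$ with $P_w(z)=v$ if there is
one, and is empty otherwise. So $D_{j,z}=1$ implies that some live word $w$
of length $k$ satisfies $\ver(i,w)=1$. Then $w=x_i$, which proves (b).
\end{proof}

\subsection{Selecting a subset}

Write $t\in\{0,\ldots,T\}$ in binary as $t_1\cdots t_\ell$, with the most
significant bit first. Let $\up tj$ be the number with bits
$t_1\cdots t_{j-1}10\cdots0$. It depends only on the bits of $t$ before
position $j$.

\begin{definition}
The \emph{rank} $\rho(U)$ of $U\subseteq E$ is the number $t$ whose bits
are defined, for $j=1,\ldots,\ell$ in turn, by
\[
t_j=1\quad\text{if and only if}\quad U\text{ $j$-stores }x_{\up tj}.
\]
\end{definition}

Let $K\subseteq U$ and $t=\rho(K)$. A string $j$-stored by $K$ is also
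$j$-stored by $U$. By looking at the first bit in which the ranks differ,
we see that $\rho(U)\ge t$, and that
\begin{equation}\label{rise}
\rho(U)>t\iff U\text{ $j$-stores $x_{\up tj}$ for some $j$ with }t_j=0.
\end{equation}

\begin{definition}
If $|U|<d$, put $c(U)=U$. Otherwise let $t=\rho(U)$. A \emph{requirement}
of $U$ is a pair $(j,w)$ such that $t_j=1$ and $w$ is a nonempty prefix of
$x_{\up tj}$. Its \emph{shift} is the least $a$ with
$|U\cap S_{w,a}|\ge r_j$. Its \emph{fragment} consists of the first $r_j$
elements of $U\cap S_{w,a}$. Let $W$ be the union of all fragments, so that
$|W|\le\ell km=d$. The \emph{padding} consists of the first $d-|W|$
elements of $U\setminus W$. We let $c(U)$ be the union of $W$ and the
padding.
\end{definition}

In particular, $c(K)=K$ whenever $|K|\le d$.

\begin{lemma}\label{same}
If $|U|\ge d$, then $U$ and $c(U)$ have the same rank, requirements,
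shifts, fragments and padding.
\end{lemma}

\begin{proof}
Let $t=\rho(U)$. If $t_j=1$, then $c(U)$ $j$-stores $x_{\up tj}$, because
it contains the fragments. If $t_j=0$, then it does not, because $U$ does
not. So the ranks and requirements agree. The shifts, fragments and padding
are the first available choices in $U$. They remain available, and hence
first, in its subset $c(U)$.
\end{proof}

\begin{lemma}\label{read}
Given $K\subseteq E$ with $|K|=d$, one can compute in polynomial time its
rank $t$, its requirements, shifts, fragments and padding, the string
$x_t$, and the string $x_{t+1}$ if $t<T$.
\end{lemma}

\begin{proof}
By (\ref{small}), Lemma \ref{gap}(b) applies to $K$ for every $j$. For
$j=1,\ldots,\ell$, list the strings that $K$ $j$-stores, and test each with
$\ver(\up tj,\cdot)$. This gives $t_j$, and gives $x_{\up tj}$ when
$t_j=1$. The requirements, shifts, fragments and padding follow directly.

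If $t=0$, then $x_t$ is part of the input. Otherwise $t=\up tj$ for the
last $j$ with $t_j=1$, so $x_t$ has been found. One application of $\nxt$
gives $x_{t+1}$.
\end{proof}

The next lemma is the central step. It decides whether $K$ is the selected
subset of $U$, even when $c(U)$ itself is hard to find.

\begin{lemma}\label{check}
One can construct in polynomial time a circuit $B(K,U)$, monotone in $U$,
such that whenever $K\subseteq U\subseteq E$ and $|K|=d$,
\[
B(K,U)=1\iff c(U)\ne K.
\]
\end{lemma}

\begin{proof}
Let $t=\rho(K)$. If $t<T$, let $h$ be the last position with $t_h=0$. Then
$\up th=t+1$. We let $B$ be the disjunction of the following conditions,
the first two being omitted when $t=T$.
\begin{enumerate}
\item $U$ $h$-stores $x_{t+1}$.
\item $D_j(\up tj,U)=1$ for some $j<h$ with $t_j=0$.
\item For some requirement $(j,w)$ of $K$, some $a$ smaller than its shift
satisfies $|U\cap S_{w,a}|\ge r_j$.
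\item Some $e\in U\setminus K$ precedes a padding element of $K$, or lies
on the track of a fragment of $K$ and precedes the last element of that
fragment.
\end{enumerate}
By Lemma \ref{read}, all data in these conditions other than $U$ are
computed from $K$ alone. The dependence on $U$ is through conjunctions,
disjunctions, thresholds and the circuits $D_j$. So $B$ has polynomial size
and is monotone in $U$.

We claim that $\rho(U)>t$ if and only if (1) or (2) holds. This is clear
when $t=T$, so let $t<T$. If $\rho(U)>t$, take $j$ as in (\ref{rise}). If
$j=h$, then (1) holds. If $j<h$, then (2) holds by Lemma \ref{decode}(a).

Conversely, (1) implies $\rho(U)>t$ by (\ref{rise}). Suppose that (2) holds
for $j$. If $|U|<g\,r_{j+1}$, then $U$ $j$-stores $x_{\up tj}$ by Lemma
\ref{decode}(b), and (\ref{rise}) applies. Otherwise
$|U|\ge g\,r_{j+1}\ge g\,r_h$, because $j<h$. In this case (1) holds by
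Lemma \ref{gap}(a). This proves the claim.

If $c(U)=K$, then Lemma \ref{same} shows that $\rho(U)=t$ and that (3) and
(4) fail. Hence $B(K,U)=0$.

If $B(K,U)=0$, then $\rho(U)=t$, so $U$ and $K$ have the same requirements.
They have the same shifts because (3) fails. They have the same fragments
and padding because (4) fails. Hence $c(U)=c(K)=K$.
\end{proof}

\subsection{The program}

It remains to express $B$ by rules. Its negation is monotone in the
overruled defaults, but not in $K$. As $K$ has a fixed size, we can replace
the negated inputs by thresholds. This is Berkowitz's method for slice
functions \cite{berkowitz}.

\begin{theorem}\label{lower}
SVL reduces to \textsc{Robust}.
\end{theorem}

\begin{proof}
For each $e\in E$ take atoms $\mathit{in}_e$ and $\mathit{out}_e$, and the
rule
\[
\mathit{in}_e\leftarrow\naf\mathit{out}_e .
\]
No other rule will contain negation. A monotone circuit over atoms is
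expressed by rules in the usual way, with a new atom for each gate. An AND
gate gives one rule, and an OR gate gives one rule for each input.

In this way define
\[
\mathit{big}=\Th_{d+1}(\mathit{in}_e:e\in E),\qquad
\mathit{rest}_e=\Th_d(\mathit{in}_{e'}:e'\ne e).
\]
Next, push the negations in $\neg B(K,U)$ to the inputs. Since $B$ is
monotone in $U$, only literals of the forms $e\in K$, $e\notin K$ and
$e\notin U$ occur. Replace them by $\mathit{in}_e$, $\mathit{rest}_e$ and
$\mathit{out}_e$ respectively, and call the output atom $\mathit{ok}$.
Finally, add for each $e$ the rules
\[
\mathit{out}_e\leftarrow\mathit{big},\qquad
\mathit{out}_e\leftarrow\mathit{rest}_e,\mathit{ok}.
\]
The resulting program $\Pi$ is constructed in polynomial time, and
$\ngt(\Pi)=\{\mathit{out}_e:e\in E\}$.

Let $U\subseteq E$ and $X=\{\mathit{out}_e:e\notin U\}$. For
$K\subseteq E$, let $A_K$ be the least model of the negation-free rules of
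$\Pi$, together with $X$ and the facts $\mathit{in}_e$ for $e\in K$. The
answer sets of $\Pi\cup X$ are exactly the sets $A_K$ such that
\begin{equation}\label{stable}
\{e:\mathit{out}_e\in A_K\}=E\setminus K.
\end{equation}
This equation forces $K\subseteq U$. For $K\subseteq U$ we show that it
holds if and only if $K=c(U)$.

\emph{Case $|K|>d$.} Then $\mathit{big}$ is derived, and so is every
$\mathit{out}_e$. Thus (\ref{stable}) fails. Also $K\ne c(U)$, since
$|c(U)|\le d$.

\emph{Case $|K|<d$.} Neither $\mathit{big}$ nor any $\mathit{rest}_e$ is
derived. So the left side of (\ref{stable}) is $E\setminus U$, and the
equation holds if and only if $K=U$. As $|K|<d$, this is equivalent to
$K=c(U)$.

\emph{Case $|K|=d$.} Then $\mathit{big}$ is not derived, and
$\mathit{rest}_e$ is derived exactly when $e\notin K$. If $K=c(U)$, then
$B(K,U)=0$ by Lemma \ref{check}, so $\mathit{ok}$ is derived from the given
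facts. The atoms $\mathit{out}_e$ that hold are then precisely those with
$e\notin K$, which is (\ref{stable}). If $K\ne c(U)$, then $B(K,U)=1$.
Evaluating the gates on the given facts leaves $\mathit{ok}$ false, so no
further atom $\mathit{out}_e$ is derived. The left side of (\ref{stable})
is $E\setminus U$. But $U\ne K$, because $c(K)=K$. So the equation fails.

Hence $A_{c(U)}$ is the only answer set of $\Pi\cup X$, and $\Pi$ is
robust. From the answer set of $\Pi$ we read off $c(E)$. Since
$|E|=gm\ge g\,r_1$, Lemma \ref{gap}(a) gives $\rho(E)=T$. By Lemma
\ref{same}, $c(E)$ also has rank $T$. Lemma \ref{read} now computes $x_T$.
\end{proof}

\begin{corollary}[Equivalence Theorem]
\textsc{Robust} and SVL reduce to each other. In particular, one of them is
solvable in polynomial time if and only if the other is. If satisfiability
can be decided in deterministic polynomial time with an oracle for
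\textsc{Robust}, querying only robust programs, then
$\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{proof}
The equivalence combines Theorems \ref{upper} and \ref{lower}. For the last
statement, every query has a unique answer, which can be guessed and
checked. So the whole computation can be certified, whatever its outcome.
\end{proof}

The same construction applies outside logic programming. An \emph{abstract
optimization problem} (AOP) \cite{gaertner} consists of a finite set $H$, a
total order on its subsets, and a function $\Phi$. For
$K\subseteq U\subseteq H$, the value $\Phi(K,U)$ is $K$ if $K$ is the best
subset of $U$. Otherwise it is some subset of $U$ better than $K$. The task
is to find the best subset of $H$. G\"artner gave a randomized
subexponential algorithm for this task. In the \emph{circuit version}, the
input is a circuit for $\Phi$, and a suitable order is promised to exist.

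\begin{theorem}
The circuit version of AOP and SVL reduce to each other.
\end{theorem}

\begin{proof}
Let $\sigma(U)$ be the best subset of $U$. It is recognized by the test
$\Phi(K,U)=K$. It equals either $U$ or $\sigma(U\setminus\{e\})$ for some
$e\in U$. So Lemma \ref{dsr} reduces AOP to SVL.

For the converse take $H=E$. Sets of size $d$ are better than all other
sets. The other sets are compared by size, larger being better, with ties
broken lexicographically. Sets of size $d$ are compared first by rank,
larger being better. At equal rank they have the same requirements. We then
compare lexicographically the list of their shifts and fragments, followed
by the padding, earlier choices being better. These data determine the set,
so the order is total. By Lemma \ref{same} and the definition of $c$, the
best subset of $U$ is $c(U)$.

We describe $\Phi(K,U)$. If $|U|<d$, return $U$. Otherwise, if $|K|\ne d$,
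return any $d$ elements of $U$. In the remaining case compute $t=\rho(K)$,
and decide whether $\rho(U)=t$ as in Lemma \ref{check}. If so, the
requirements of $U$ are known, and we return $c(U)$.

If $\rho(U)>t$, we find $j$ as in (\ref{rise}), together with $x_{\up tj}$.
Either condition (1) of Lemma \ref{check} holds, and we take $j=h$. Or
$|U|<g\,r_h$, and then Lemma \ref{gap}(b) lists the strings that $U$
$j$-stores for every $j<h$, so that $\ver$ identifies a suitable one. Take
the fragments of $K$ for the bits before $j$. For each nonempty prefix of
$x_{\up tj}$, add $r_j$ elements of $U$ on one of its tracks. Complete the
result within $U$ to $d$ elements, and return it. Its rank exceeds $t$.

Thus $\Phi$ is computable in polynomial time. The best subset of $E$ is
$c(E)$, from which we recover $x_T$ as before.
\end{proof}

\section{Conclusion}

We have determined the complexity of evaluating finite ground normal
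programs whose answer set stays unique whichever defaults are overruled. In
the setting of Theorem \ref{split}, these are exactly the tops that always
preserve uniqueness. Evaluating them is equivalent to
Sink-of-Verifiable-Line. This limits the search for uniqueness conditions
weaker than local stratification. Unless SVL is tractable, no condition can
both cover all robust programs and lead to a polynomial-time evaluation.

Our lower bound uses the restriction of the added facts to atoms that occur
under negation as failure. The atoms that represent gates cannot be
asserted from outside. Programs that have a unique answer set under
\emph{every} set of facts form a subclass of the robust ones, so Theorem
\ref{upper} applies to them. We do not know whether Theorem \ref{lower}
does. We also leave open whether SVL reduces to programs that keep a unique
answer set whenever rules containing negation are deleted, which is the
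operation performed by the reducts of a PLP.

\end{document}
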